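# High-Accuracy Remote Estimation With Correlated Priors: The Role of the Sub-Gaussian Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In remote estimation, an encoder knows a target distribution and each decoder wants the mean of its own bounded function under that target. Schemes based on remote generation pay the Kullback-Leibler (KL) divergence for every sample. We ask whether decoders that only estimate should be sent samples of the target at all. We consider codes that serve all targets whose likelihood ratio to a non-atomic reference has a given law, with finite KL divergence. For one decoder, mean squared error $\varepsilon^2$ costs $(\Delta+o(1))/\varepsilon^2$ nats as $\varepsilon\to0$, where $\Delta$ is half the squared dual sub-Gaussian norm of the centered likelihood ratio. This quantity never exceeds the KL divergence and can be smaller by an arbitrary factor. We also determine the cost of broadcasting to two decoders whose joint prior has a compact conditional expectation operator. It equals $\Delta$ if the priors have Gács-Körner common information, and is otherwise given by a formula in their maximal correlation. The result extends to any number of decoders under a homogeneity condition.

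## I. Introduction

Egger, Bitar, Wachter-Zeh, Weinberger and Gündüz [1] study an encoder that helps several decoders estimate expectations under a distribution that only the encoder knows. The decoders observe correlated prior samples, and the encoder observes all of them. In the scheme of [1], each decoder generates approximate samples of the target and averages its function over them. The part of a sample described by the Gács-Körner common variable [2] is broadcast, and the rest is sent by unicast. The decoders, however, need only an expectation. Is generating the target the cheapest way to give it to them? If not, which properties of the target and of the priors set the cost?

The cost of generation itself is well understood. Minimal random coding [3] and the exact schemes of [4], [5] spend about one KL divergence per sample, and the one-shot cost is now known up to an additive constant [6]. Less is known about estimation. Gopalan et al. [7] show that sampling is order-optimal among one-way protocols for certain worst-case problems. Closest to our work, Hadar and Shayevitz [8] and Hadar, Liu, Polyanskiy and Shayevitz [9] show that estimating a binary symmetric or Gaussian correlation costs $(1/2+o(1))/\varepsilon^2$ nats. Their binary problem corresponds to one decoder and a target that is uniform on half of the space.

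For several decoders, [10] studies synthesis of a joint output distribution from independent shared randomness. In a two-party setting, Canonne et al. [11] show that imperfectly shared randomness supports Gaussian sketches but cannot replace shared random indices for sparse inputs. That distinction guides our multi-terminal analysis.

In Section III, we find the exact leading constant for one decoder and every likelihood-ratio law with finite divergence. It is approached by sampling from auxiliary distributions and combining the averages with signed weights. In Section IV, we find the broadcast cost for two decoders under a compactness assumption, and for $N$ decoders whose prior is also homogeneous. The code splits the likelihood ratio into a part that is sampled separately for each decoder and a part that is sketched once for all. The converses hold for arbitrary encoders and estimators. The main proofs are in the appendices.

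## II. Preliminaries and System Model

**Notation.** Logarithms are natural and lengths are in nats. We fix a non-atomic probability measure $\mu$ on a standard Borel space $\mathcal X$. For functions, $\langle u,v\rangle=\int uv\,d\mu$ and $\|u\|^2=\langle u,u\rangle$. For vectors, these symbols are Euclidean. For a probability density $g$, let $D(g)=\int g\ln g\,d\mu$. Let $\mathcal Z$ be the set of nonzero, finite-valued functions with mean zero under $\mu$. The sub-Gaussian norm $\sigma(z)$ of $z\in\mathcal Z$ is defined by
$$\psi_z(s)=\ln\int e^{sz}d\mu,\qquad \sigma^2(z)=\sup_{s\ne0}\frac{2\psi_z(s)}{s^2}\ \ge\ \|z\|^2 .$$
We use the duality of Bobkov and Götze [12]:
$$\sigma(z)=\sup_{g\neq1}\frac{|\langle g-1,z\rangle|}{\sqrt{2D(g)}}. \tag{1}$$
The supremum is over densities and may be restricted to $g\propto e^{sz}$. Both facts follow from $\psi_z(s)=\max_g\{s\langle g,z\rangle-D(g)\}$.

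As in [1], the tuples $(Y_{1,j},\dots,Y_{N,j})$, $j\ge1$, are i.i.d. from a publicly known joint prior. We assume standard Borel alphabets and that no $Y_i$ is constant. Decoder $i$ observes $S_i=(Y_{i,j})_{j\geq1}$. The encoder observes $S=(S_1,\dots,S_N)$ and may also randomize privately. The reference $\mu$ is public. The main example is a common marginal of the priors, but we need no relation between $\mu$ and the priors.

Let $Q=h\mu$ be a target with $D(h)<\infty$. Let $[Q]$ be the class of targets $h'\mu$ such that $h'$ and $h$ have the same law under $\mu$. A code may be tuned to this law, as minimal random coding is, but the decoders do not know where the target puts its mass.

The encoder broadcasts a word $M$, of length $\ell(M)$, from a fixed prefix-free code. Unicast messages can be appended to $M$, so $\ell(M)$ accounts for the total communication. Decoder $i$ holds a measurable $f:\mathcal X\to[-1,1]$, unknown to the encoder, and outputs $\hat I_i(M,S_i,f)$. An *$(R,\varepsilon)$-code* satisfies
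$$\mathbb E\,\ell(M)\le R,\qquad \mathbb E\Big(\hat I_i-\int f\,dQ'\Big)^2\le\varepsilon^2$$
for every target $Q'\in[Q]$, every $i$ and every $f$. With $R^*(\varepsilon)$ the infimum of such $R$, the *cost* is
$$C(Q)=\lim_{\varepsilon\to0}\varepsilon^2R^*(\varepsilon).$$
The existence of the limit is part of our theorems.

Remote generation enters through the following result.

**Lemma 1** ([5, Theorem 1 and Remark 2]). *Fix a probability measure $P$ on a standard Borel space and $d\ge0$. With unlimited common randomness, there is a prefix-free code that lets the decoder sample exactly from any $P'$ with $D_{\rm KL}(P'\|P)\le d$, at expected length at most $d+\ln(d+1)+O(1)$.*

The encoder and decoder $i$ obtain unlimited common randomness from $S_i$ by von Neumann's procedure. Applied to product measures, Lemma 1 delivers $K$ independent samples of $Q$ for $KD(h)+O(\ln K)$ nats. Their average has variance at most $1/K$, so $C(Q)\le D(h)$ for one decoder. This is our baseline.

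## III. Signed-Mixture Sampling

We begin with a single decoder.

### A. Methodology

The decoder can compute $\int f\,d\mu$, so it needs only $\langle h-1,f\rangle$. This quantity is linear in $h-1$. Consider a finite decomposition
$$h-1=\sum_l w_l\,(g_l-1),\tag{2}$$
where the $w_l$ are real and the densities $g_l$ are functions of $h$. Applying the same functions to $h'$ decomposes any target in $[Q]$, with the same weights and divergences.

The encoder conveys $K_l$ samples $X_{l,k}$ of $g_l\mu$, independently for each $l$. The decoder outputs
$$\int f\,d\mu+\sum_l w_l\Big(\frac1{K_l}\sum_{k=1}^{K_l}f(X_{l,k})-\int f\,d\mu\Big).$$
This estimate is unbiased, with variance at most $\sum_l w_l^2/K_l$. Choosing $K_l$ proportional to $|w_l|/\sqrt{D(g_l)}$ achieves the cost
$$\Big(\sum_l|w_l|\sqrt{D(g_l)}\Big)^2. \tag{3}$$
Minimizing (3) has the same geometry as Elfving's theorem in experimental design [13].

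### B. On the Optimal Cost

Define
$$\Delta=\Delta(Q\|\mu)=\sup_{z\in\mathcal Z}\frac{\big(\int z\,dQ\big)^2}{2\sigma^2(z)} .$$

**Theorem 1.** *Let $N=1$, let $\mu$ be non-atomic, and let $D(h)<\infty$. Then $C(Q)=\Delta(Q\|\mu)$. This value is also the infimum of (3) over the decompositions (2).*

Thus remote generation is an optimal method, provided the encoder may sample from distributions other than the target.

### C. Comparison With the Baseline

Call $Q$ *flat with height $B>1$* if $h=B\mathbf 1_E$ for a set $E$ with $\mu(E)=1/B$.

**Corollary 1.**

1. *Always $\Delta\le\min\{D(h),\ \chi^2(Q\|\mu)/2\}$.*
2. *If $\mu=\mathcal N(0,1)$ and $Q=\mathcal N(m,1)$, then $\Delta=D(h)=m^2/2$.*
3. *If $Q$ is flat with height $B$, then*
$$\Delta=\frac{(B-1)^2\ln(B-1)}{B(B-2)},$$
*with the limiting value $1/2$ at $B=2$.*

*Proof.* The first claim follows from (1), the Cauchy-Schwarz inequality and $\sigma(z)\ge\|z\|$. By Jensen's inequality, conditional expectation increases neither $\sigma(z)$ nor $\|z\|$. For the second claim, take $z$ to be the conditional expectation of $x\mapsto x$ on finer and finer finite partitions. For the third, conditioning on $\mathbf 1_E$ reduces the supremum to $z=\mathbf 1_E-\delta$ with $\delta=\mu(E)$. The Kearns-Saul inequality [14], which is sharp [15], gives
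$$\sigma^2(\mathbf 1_E-\delta)=\frac{1-2\delta}{2\ln((1-\delta)/\delta)}. \tag{4}$$
Substituting $\int z\,dQ=1-\delta$ finishes the proof. ∎

Sampling the target is therefore optimal for Gaussian shifts. For a flat target with $B\ne2$, an optimal code instead samples from the density equal to $B-1$ on $E$ and $1/(B-1)$ elsewhere, with weight $w=(B-1)/(B-2)$. When $B<2$, the weight is negative and most samples lie outside the support of the target. As $B\to1$, the ratio of $\Delta$ to either bound in part 1 tends to zero.

## IV. Multi-Terminal Setting

For $i\neq j$, let $T_{ij}$ be the operator $\phi\mapsto\mathbb E[\phi(Y_j)\mid Y_i]$ on square-integrable mean-zero functions. Its norm is the maximal correlation of $Y_i$ and $Y_j$.

- The prior is *regular* if every $T_{ij}$ is compact. This holds when all pairwise $\chi^2$-informations are finite, in particular for finite alphabets and nondegenerate Gaussian priors.
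- The prior is *homogeneous* if all pairs have the same maximal correlation $\rho$, and there are mean-zero, unit-variance functions $\phi_i$ with $\mathbb E[\phi_i(Y_i)\phi_j(Y_j)]=\rho$ for all $i\ne j$.

Every regular prior for two decoders is homogeneous, because a compact operator attains its norm. So is every regular prior whose components are i.i.d. given a latent variable, because the operators are then equal and positive semidefinite. Put
$$\kappa=1+(N-1)\rho .$$

We add one term to (2):
$$h-1=u+\sum_l w_l(g_l-1),\tag{5}$$
where $u$ is a square-integrable, mean-zero function of $h$. Each $g_l$ is sampled separately for each decoder. For $u$, the decoders turn the values $\phi_i(Y_{i,j})$ into correlated, nearly Gaussian random linear functionals. The encoder broadcasts the index at which the sum of these functionals is largest on $u$, as in the maximum scheme of [8]. Appendix A shows that this achieves the cost
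$$\frac N2\Big(\frac{\|u\|}{\sqrt\kappa}+\sum_l|w_l|\sqrt{2D(g_l)}\Big)^2. \tag{6}$$

**Theorem 2.** *Let $N\geq 2$, let $\mu$ be non-atomic, and let $D(h)<\infty$.*

*(a) If $Y_1,\dots,Y_N$ have a nonconstant common variable, then $C(Q)=\Delta(Q\|\mu)$.*

*(b) If the prior is regular and homogeneous with $\rho<1$, then*
$$C(Q)=\frac N2\,\sup_{z\in\mathcal Z}\frac{\big(\int z\,dQ\big)^2}{\max\{\sigma^2(z),\ \kappa\|z\|^2\}} .\tag{7}$$
*This value is also the infimum of (6) over the decompositions (5).*

If a homogeneous prior has $\rho=1$, the $\phi_i(Y_i)$ coincide and form a common variable. Theorem 2 therefore covers every regular prior for two decoders.

Part (a) follows directly from Theorem 1. For achievability, run the single-decoder code on the samples of the common variable. For the converse, ignore all decoders but one. Hierarchical sampling [1] pays for a refinement at every decoder. That payment disappears when the common variable serves as a random seed.

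Part (b) shows when correlation without common information helps.

**Corollary 2.** *Under the assumptions of Theorem 2(b), the following hold.*

1. *If $Q$ is flat with height $B$, then $C(Q)=N\min\{\Delta,(B-1)/(2\kappa)\}$. With $t=\ln(B-1)$, broadcasting improves on the unicast cost $N\Delta$ if and only if $\sinh(t)/t<\kappa$. For two decoders and $B\ge10$, there is no improvement for any $\rho<1$.*
2. *For the target $Q^{\otimes d}$ and reference $\mu^{\otimes d}$, with $Q\ne\mu$ and $N$ fixed, the cost is $(1+o(1))NdD(h)$ as $d\to\infty$, uniformly in $\rho<1$.*
3. *For fixed $Q$ and $\rho\in(0,1)$, the cost is nondecreasing in $N$ and tends to $\chi^2(Q\|\mu)/(2\rho)$.*

*Proof.* For part 1, reduce to $z=\mathbf 1_E-\delta$ as before. Then $(B-1)/(2\Delta)=\sinh(t)/t$, read as $1$ at $t=0$. This ratio increases for $t>0$ and exceeds $2$ at $t=\ln9$.

For part 2, the upper bound is the baseline. Stein's lemma gives sets $E$ with $Q^{\otimes d}(E)\to1$ and $\delta=\mu^{\otimes d}(E)=e^{-(1+o(1))dD(h)}$. For $z=\mathbf 1_E-\delta$, (4) gives $\sigma^2(z)\sim1/(2dD(h))$, while $\kappa\|z\|^2\le N\delta$.

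For part 3, divide the numerator and denominator of (7) by $N$. The denominator decreases to $\rho\|z\|^2$, and the suprema over $N$ and $z$ commute. ∎

The converse must allow the encoder to select unusual realizations of the prior samples. Maximal correlation bounds inner products on average [16], which is not enough for this purpose. We need a bound that holds with high probability.

Call a sequence of random vectors $a\in\mathbb R^n$, indexed by $n$, *diffuse* if $\|a\|$ is bounded by a constant and $\|\mathbb E\,aa^{\mathsf T}\|_{\rm op}\to0$. Diffuseness is preserved by addition and by multiplication with bounded random scalars.

**Lemma 2.** *For each $n$, let $(A_j,B_j)_{j\ge1}$ be independent pairs on standard Borel spaces, with laws taken from a fixed finite list. Suppose that, on mean-zero functions, each law has a compact conditional expectation operator of norm at most $\rho$. If $a=a(A)$ and $b=b(B)$ are diffuse, then*
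$$\big(|\langle a,b\rangle|-\rho\|a\|\|b\|\big)_+\to0\quad\text{in probability.}$$

**Remark 1.** The converse does not use homogeneity. The right side of (7) is a lower bound for every regular prior whose pairwise maximal correlations are at most $\rho<1$.

**Remark 2.** Regularity cannot be dropped. Let $Y_1,Y_2$ be uniform on $[0,1]$, equal with probability $1/2$ and otherwise independent. Then $\rho=1/2$. The encoder can name an index where they agree at constant expected length, which gives unlimited common randomness. The cost is then $\Delta$, whereas (7) is at least $4\Delta/3$.

## V. Conclusion

For bounded functions and a non-atomic reference, the high-accuracy cost of remote estimation is governed by the dual of the sub-Gaussian norm. A common variable makes additional decoders free. Without one, for regular homogeneous priors, an optimal code pays for samples once per decoder and shares only a linear sketch. Our codes use unlimited prior samples and computation. Efficient codes, unbounded functions and non-homogeneous priors for three or more decoders remain open.

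## Appendix A: Achievability

We treat Theorems 1 and 2(b) together, with $N=\kappa=1$ for Theorem 1. Write
$$\|z\|_\circ=\max\{\sigma(z),\sqrt\kappa\|z\|\},\qquad \Gamma=\sup_{z\in\mathcal Z}\frac{\langle h-1,z\rangle}{\|z\|_\circ}.$$
The claimed cost is $N\Gamma^2/2$.

*1) The best decomposition.* By (1) and Cauchy-Schwarz, the bracket in (6) is at least $\Gamma$. We show that it can be arbitrarily close to $\Gamma$.

Let $h_k\uparrow h$ be nonnegative finite-valued functions of $h$. Put $w_0=\int(h-h_k)\,d\mu$ and $g_0=(h-h_k)/w_0$, omitting this term if $w_0=0$. Then
$$w_0^2D(g_0)\le w_0\int h\ln^+h\,d\mu+w_0^2\ln(1/w_0)\to0 .$$
Given $\tau>0$, fix $k$ with $w_0\sqrt{2D(g_0)}\le\tau$. The function $u_0=h-1-w_0(g_0-1)$ lies in the finite-dimensional space $\mathcal F$ of mean-zero functions of $h_k$. By (1), $\langle u_0,z\rangle\le(\Gamma+\tau)\|z\|_\circ$ on $\mathcal F$.

Let $\mathcal A\subset\mathcal F$ consist of the ball $\{\|u\|\le\sqrt\kappa\}$ and the points $\pm(g-1)/\sqrt{2D(g)}$, where $g\neq1$ is a density that is a function of $h_k$. By (1), the support function of $\mathcal A$ on $\mathcal F$ is $\|\cdot\|_\circ$. The convex hull of $\mathcal A$ therefore contains the open unit ball of the dual norm, and hence contains $u_0/(\Gamma+2\tau)$. This gives a decomposition (5) whose bracket is at most $\Gamma+3\tau$. If $\kappa=1$, removing the ball from $\mathcal A$ does not change its support function, so we may take $u=0$.

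*2) The sketch.* Suppose $u\ne0$ and put $\bar u=u/\|u\|$. Let $(e_k)$ be an orthonormal basis of $L^2(\mu)$. For each $k$, take a fresh block of $m$ sample indices $j$ and set $\xi_{i,k}=m^{-1/2}\sum_j\phi_i(Y_{i,j})$. Define
$$W_i(f)=\sum_k\langle f,e_k\rangle\xi_{i,k},\qquad W_0=\frac1{\sqrt{N\kappa}}\sum_{i=1}^NW_i(\bar u).$$
The series converge almost surely and in $L^2$. We have $\operatorname{Var}W_0=1$, $\operatorname{Var}W_i(f)\le1$, and
$$r:=\mathbb E[W_0W_i(f)]=\sqrt{\kappa/N}\,\langle\bar u,f\rangle .$$
Take $e^{R_u}$ independent copies of this construction, where $e^{R_u}$ is a power of two. The encoder broadcasts the index of the largest $W_0$. Decoder $i$ estimates $r$ by the selected copy of $W_i(f)/\sqrt{2R_u}$, clipped to $[-1,1]$.

For jointly Gaussian variables, $W_i(f)$ is $rW_0$ plus independent noise of variance at most one. Also, the maximum of $e^{R_u}$ standard normals differs from $\sqrt{2R_u}$ by $o(1)$ in $L^2$. The mean squared error for $r$ is then at most $(1+o(1))/(2R_u)$.

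For fixed $R_u$, the Gaussian bound holds in the limit $m\to\infty$, uniformly in $\bar u$ and $f$. To see this, take any sequence $(\bar u_m,f_m)$ and pass to a subsequence on which the covariance of $(W_0,W_i(f))$ converges. The coefficients of the independent summands are $O(m^{-1/2})$ and have a bounded sum of squares, so Lindeberg's theorem applies. The squared error is bounded and almost surely continuous under the Gaussian limit, so its mean converges. Choosing $m$ large, every decoder estimates $\langle u,f\rangle$ with mean squared error at most $(N/2+o(1))\|u\|^2/(\kappa R_u)$.

*3) Combining the parts.* Give $u$ the weight $t=\|u\|/\sqrt\kappa$, and give the $l$-th sampled term the weight $t=|w_l|\sqrt{2D(g_l)}$. By step 2 and Lemma 1, a term of weight $t$ with a budget of $R'$ nats has mean squared error at most $(N/2+o(1))t^2/R'$ at every decoder.

Use disjoint sets of prior samples for different terms. The errors are then independent, and all except that of the sketch have mean zero, so their mean squares add. Budgets proportional to $t$ give (6). By step 1, $\limsup\varepsilon^2R^*(\varepsilon)\le N\Gamma^2/2$. ∎

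## Appendix B: Proof of Lemma 2

It suffices to show that, when $\|a\|,\|b\|\le1$,
$$\limsup_n\mathbb E\langle a,b\rangle^d\le\rho^d\quad\text{for every even }d\geq2.\tag{8}$$
Indeed, Markov's inequality with $d\to\infty$ then gives $\Pr(|\langle a,b\rangle|>\rho+\tau)\to0$ for all $\tau>0$. Applying this to the diffuse vectors $\mathbf 1\{\|a\|\ge\tau\}\,a/\|a\|$ and $\mathbf 1\{\|b\|\ge\tau\}\,b/\|b\|$ proves the lemma.

*1) Reduction to low degrees.* Let $F=a^{\otimes d}$ and $F'=b^{\otimes d}$. Let $T_j$ be the operator of the $j$-th pair, and put $T_{\mathcal J}=\bigotimes_{j\in\mathcal J}T_j$. The Efron-Stein decomposition, used as in [17], gives
$$\mathbb E\langle a,b\rangle^d=\sum_{\mathcal J\text{ finite}}\mathbb E\langle F_{\mathcal J},T_{\mathcal J}F'_{\mathcal J}\rangle .$$
The sets with $|\mathcal J|\ge d$ contribute at most $\rho^d$.

Fix $\tau>0$. By compactness, each law in the list has a finite quantization of $A_j$ whose conditional expectation $P_j$ satisfies $\|T_j-P_jT_j\|\le\tau$. Then $\|T_{\mathcal J}-\bigotimes_{j\in\mathcal J}P_jT_j\|\le|\mathcal J|\tau$. Let $\Pi$ be the orthogonal projection onto functions of degree less than $d$ in the quantized variables. By Cauchy-Schwarz, the sets with $|\mathcal J|<d$ contribute at most $d\tau+\|\Pi F\|_{L^2}$. It remains to show that $\|\Pi F\|_{L^2}\to0$.

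*2) The low degrees vanish.* Let $\lambda>0$ be the least positive probability of a quantization cell. Hypercontractivity [18, Ch. 10] states that a real function $v$ of degree at most $d-1$ in these variables satisfies $\|v\|_{L^t}\le((t-1)/\lambda)^{(d-1)/2}\|v\|_{L^2}$ for $t\ge2$. Take $t=1+s^2$ with $s\ge1$, and let $p=1+s^{-2}$ be the conjugate exponent. By duality, every square-integrable $v$ satisfies
$$\|\Pi v\|_{L^2}^2\le(s^2/\lambda)^{d-1}\|v\|_{L^p}^2.\tag{9}$$

Apply (9) to $v_\gamma=\exp(s\langle a,\gamma\rangle-s^2\|a\|^2/2)$, where $\gamma$ is an independent standard Gaussian vector. Let $A'$ be an independent copy of $A$, and put $a'=a(A')$. Then $\mathbb E_\gamma[v_\gamma(A)v_\gamma(A')]=e^{s^2\langle a,a'\rangle}$. Expanding this exponential and summing over an orthonormal basis of the range of $\Pi$ gives
$$\mathbb E_\gamma\|\Pi v_\gamma\|_{L^2}^2=\sum_{k\ge0}\frac{s^{2k}}{k!}\|\Pi a^{\otimes k}\|_{L^2}^2\ \ge\ \frac{s^{2d}}{d!}\|\Pi F\|_{L^2}^2 .$$
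On the other hand, Jensen's inequality, a Gaussian integral and $(p-1)s^2=1$ give
$$\mathbb E_\gamma\|v_\gamma\|_{L^p}^2\le\Big(\mathbb E\big[v_\gamma(A)^pv_\gamma(A')^p\big]\Big)^{1/p}\le e\,\Big(\mathbb E\,e^{p^2s^2\langle a,a'\rangle}\Big)^{1/p}.$$
The last expectation tends to one, because $|\langle a,a'\rangle|\le1$ and $\mathbb E\langle a,a'\rangle^2\le\|\mathbb E\,aa^{\mathsf T}\|_{\rm op}\to0$. Hence
$$\limsup_n\|\Pi F\|_{L^2}^2\le e\,d!\,\lambda^{1-d}s^{-2}.$$
Letting $s\to\infty$ and then $\tau\to0$ proves (8). ∎

## Appendix C: Converse

Assume either that $N=1$, in which case set $\rho=0$, or that the prior is regular with pairwise maximal correlations at most $\rho<1$. Fix $z\in\mathcal Z$ with $|z|\le1$ and $q=\int z\,dQ>0$. Write $\sigma=\sigma(z)$ and $\psi=\psi_z$. For $0<\beta<1/(4N)$, set
$$\rho_\beta=\max\Big\{\rho,\frac\beta{1-\beta}\Big\},\quad\kappa_\beta=1+(N-1)\rho_\beta,\quad\Lambda=\max\{\sigma^2,\kappa_\beta\|z\|^2\}.$$
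We prove that every $(R,\varepsilon)$-code satisfies
$$\varepsilon\sqrt{2\Lambda R/N}\ \ge\ (1-N\beta)\sqrt{1-4\beta^2}\,\big(q-\varepsilon/\beta^2\big).\tag{10}$$
Letting $\varepsilon\to0$, then $\beta\to0$, and then optimizing over $z$ gives the lower bounds in Theorems 1 and 2(b).

Fix the code, with estimates clipped to $[-1,1]$. Below, $o(1)$ refers to an auxiliary dimension $n\to\infty$.

### 1) A random target

Partition $\mathcal X$ into cells $\mathcal X_1,\dots,\mathcal X_n$ of measure $1/n$. Let $\zeta_1,\dots,\zeta_n$ be i.i.d. with the law of $z$ under $\mu$, independent of $S$. By the law of large numbers and non-atomicity, we can change $\sum_x\zeta_x\mathbf 1_{\mathcal X_x}$, on a set whose measure tends to zero in probability, into a function $z_\zeta$ with exactly the law of $z$. Working on each level set of $z_\zeta$, choose $h_\zeta$ so that $(h_\zeta,z_\zeta)$ has the law of $(h,z)$. Then $Q_\zeta=h_\zeta\mu$ belongs to $[Q]$.

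All the $h_\zeta$ have the same law, so they are uniformly integrable. Thus sets of $\mu$-measure $o(1)$ have $Q_\zeta$-measure $o(1)$, uniformly in $\zeta$. In particular,
$$\max_xQ_\zeta(\mathcal X_x)\to0,\qquad\sum_x\zeta_xQ_\zeta(\mathcal X_x)\to q\ \text{ in probability}.\tag{11}$$
Let $M$ be the message sent for $Q_\zeta$.

For the analysis, we reveal a few coordinates to each decoder. This plays the role of the shifting argument in [9]. Let $\pi_1,\dots,\pi_n$ be i.i.d. and independent of $(\zeta,S,M)$. Each takes every value $i\in\{1,\dots,N\}$ with probability $\beta$, and is $0$ otherwise. Put $G_{i,x}=\zeta_x$ if $\pi_x=i$, and $G_{i,x}=*$ otherwise. Define
$$U_i=(S_i,G_i),\qquad U=(U_1,\dots,U_N),\qquad\tilde\zeta_x=\zeta_x\mathbf 1\{\pi_x=0\}.$$
For $i\ne j$, the finite-valued variables $G_{i,x}$ and $G_{j,x}$ depend on each other only through the indicators of $\pi_x=i$ and $\pi_x=j$. Their maximal correlation is therefore $\beta/(1-\beta)$. So Lemma 2 applies to $(U_i,U_j)$ with the constant $\rho_\beta<1$.

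Given $U$, the $\tilde\zeta_x$ are independent, and each is either zero or distributed as $z$. Since $\psi\ge0$, every bounded $\mathbb R^n$-valued function $\omega$ and every fixed message $m$ satisfy
$$\mathbb E\exp\Big(\langle\omega(m,U),\tilde\zeta\rangle-\sum_x\psi(\omega_x(m,U))\Big)\le1 .$$
Multiply by $e^{-\ell(m)}$, sum using Kraft's inequality, keep the term $m=M$, and apply Jensen's inequality. This yields
$$\mathbb E\langle\omega(M,U),\tilde\zeta\rangle\le R+\mathbb E\sum_x\psi(\omega_x(M,U)).\tag{12}$$

### 2) Posterior means

Let $y_i(m,U_i)=\mathbb E[\tilde\zeta\mid M=m,U_i]\in[-1,1]^n$. Omitted arguments mean $(M,U_i)$. Taking $\omega=y_i/\sigma^2$ in (12) gives $\mathbb E\|y_i\|^2\le2\sigma^2R$.

Fix $L>0$ and let $\bar y_i=y_i\mathbf 1\{\ell(m)\le L,\ \|y_i\|\le L\}$. By the Cauchy-Schwarz and Markov inequalities,
$$\mathbb E\|y_i-\bar y_i\|\le\tau_L:=\sqrt{2\sigma^2R\,(R/L+2\sigma^2R/L^2)} .\tag{13}$$
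At most $e^L$ messages have length at most $L$. Hence the deterministic matrix
$$\sum_{i,m}\mathbb E\big[\bar y_i(m,U_i)\bar y_i(m,U_i)^{\mathsf T}\big]$$
has trace at most $Ne^LL^2$. Let $V$ be the span of its eigenvectors with eigenvalue above $1/\ln n$. Then $r=\dim V=O(\ln n)$. With $P_V$ the orthogonal projection onto $V$, put
$$a_i=\bar y_i-P_V\bar y_i .$$
For every fixed $m$, the vector $a_i(m,U_i)$ is diffuse. Since $y_i=\bar y_i$ wherever $a_i\ne0$,
$$J_i:=\mathbb E\|a_i\|^2=\mathbb E\langle a_i,y_i\rangle=\mathbb E\langle a_i,\tilde\zeta\rangle .$$

### 3) An upper bound on $J=\sum_iJ_i$

We claim that
$$J\le2\Lambda R+o(1).\tag{14}$$
For $\eta>0$, let $\Xi_\eta=\{x:\max_i|a_{i,x}|>\eta\}$. Summing a geometric series gives
$$\sum_{k\geq1}4^{-k}|\Xi_{2^{-k}}|\le\tfrac43\sum_i\|a_i\|^2\le\tfrac43NL^2 .$$
Fix an integer $k_0\geq1$. For each $n$, we can thus choose $\eta=2^{-k}$ with $k_0<k\le2k_0$ and $\eta^2\,\mathbb E|\Xi_\eta|\le2NL^2/k_0$.

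Split $a_i=b_i+c_i$, where $b_i$ keeps the coordinates of magnitude above $\eta$. Let $a,b,c$ denote the sums over $i$. The restriction of $a$ to $\Xi_\eta$ has norm at most $\|b\|+N\eta|\Xi_\eta|^{1/2}$, and there we use $\psi(s)\le\sigma^2s^2/2$. Outside $\Xi_\eta$, we have $a_x=c_x$ and $|a_x|\le N2^{-k_0}$, and there we use $\psi(s)=\|z\|^2s^2/2+O(|s|^3)$. With $\omega=a/\Lambda$, (12) becomes
$$\frac J\Lambda\le R+\frac{\sigma^2\,\mathbb E\|b\|^2+\|z\|^2\,\mathbb E\|c\|^2}{2\Lambda^2}+O(k_0^{-1/2}),\tag{15}$$
where the implied constant does not depend on $n$ or $k_0$.

Now fix $m$. The support of $b_i(m,U_i)$ has at most $L^2/\eta^2$ elements. Let $e_{i,l}$ be the standard basis vector of its $l$-th element, or zero if there is none. The matrix $\mathbb E\,e_{i,l}e_{i,l}^{\mathsf T}$ is diagonal, with entries at most
$$\Pr(|a_{i,x}(m,U_i)|>\eta)\le\frac1{\eta^2\ln n}.$$
So $e_{i,l}$ is diffuse, and consequently $b_i$ and $c_i$ are diffuse.

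Apply Lemma 2 for $i\ne j$. Since $\langle e_{i,l},e_{j,l'}\rangle\in\{0,1\}$ and $\rho_\beta<1$, the supports of $b_i$ and $b_j$ are disjoint with probability tending to one. Also, $\langle c_i,c_j\rangle\le\rho_\beta\|c_i\|\|c_j\|$ up to a term that vanishes in probability.

Only a fixed finite set of messages gives nonzero vectors, so a union bound transfers both statements to $m=M$. All the vectors are bounded, and therefore
$$\mathbb E\|b\|^2\le\sum_i\mathbb E\|b_i\|^2+o(1),\qquad\mathbb E\|c\|^2\le\kappa_\beta\sum_i\mathbb E\|c_i\|^2+o(1).$$
The numerator in (15) is thus at most $\Lambda J+o(1)$. Letting $n\to\infty$ and then $k_0\to\infty$ proves (14). For each $n$, we now fix a decoder $i$ with $J_i\le J/N$.

### 4) A random function

We add noise to the decoder's function so that information in the subspace $V$ is of no use to it. Let $v_1,\dots,v_r$ be an orthonormal basis of $V$. Let $H$ be the diagonal projection onto the coordinates $x$ with $\sum_kv_{k,x}^2\le n^{-1/2}$. It removes at most $r\sqrt n=o(n)$ coordinates.

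Let $\gamma_1,\dots,\gamma_r$ be uniform on $[-n^{1/8},n^{1/8}]$, independent of each other and of everything above. Put $\nu=H\sum_k\gamma_kv_k$. Then $\|\nu\|_\infty\le\sqrt r\,n^{-1/8}=o(1)$.

For $|\theta|\le\beta^2$, let $f=\sum_xf_x\mathbf 1_{\mathcal X_x}$. Given all preceding variables, the signs $f_x\in\{\pm1\}$ are independent with mean vector $\theta H\zeta+\nu$. By (11) and uniform integrability, $\int f\,dQ_\zeta\to\theta q$ in $L^2$, uniformly in $\theta$. Applying the guarantee of the code conditionally on $(\zeta,f)$ gives
$$\mathbb E_\theta(\hat I_i-\theta q)^2\le\varepsilon^2+o(1).\tag{16}$$

For $t\in[-1,1]^n$, let $\Phi(t)$ be the average of $\hat I_i(M,S_i,f)$ over independent signs with mean vector $t$, holding $(M,S_i)$ fixed. It is a multilinear polynomial bounded by one. Put
$$F(\theta)=\mathbb E_\theta\hat I_i=\mathbb E\,\Phi(\theta H\zeta+\nu).$$
By (16), $|F(\theta)-\theta q|\le\varepsilon+o(1)$. By the mean value theorem, we can fix $\theta\in[-\beta^2,\beta^2]$ with
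$$F'(\theta)\ge q-\varepsilon/\beta^2-o(1).\tag{17}$$

### 5) A Cramér-Rao bound

Define the random vector $t$ by
$$t_x=\frac\theta\beta(H\zeta)_x\mathbf 1\{\pi_x=i\}+\nu_x .$$
It is a function of $(G_i,\nu)$, and $\|t\|_\infty\le2\beta$ for large $n$. Given $(\zeta,S,M,\nu)$, its coordinates are independent with mean vector $\theta H\zeta+\nu$. The polynomial $\partial_x\Phi$ is multilinear and does not involve coordinate $x$. Averaging over $\pi$ therefore gives the first equality in
$$(1-N\beta)F'(\theta)=\mathbb E\langle H\tilde\zeta,\nabla\Phi(t)\rangle=\mathbb E\langle Hy_i,\nabla\Phi(t)\rangle.\tag{18}$$
The second holds because $\nabla\Phi(t)$ is a function of $(M,U_i,\nu)$, and $\nu$ is independent of $(\tilde\zeta,M,U_i)$.

For signs with mean vector $t$, the functions $(f_x-t_x)/\sqrt{1-t_x^2}$ are orthonormal. Bessel's inequality gives, for every constant $\alpha$,
$$\sum_x(1-t_x^2)\,(\partial_x\Phi(t))^2\le\mathbb E_{f\sim t}(\hat I_i-\alpha)^2 .$$
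With $\alpha=0$, this shows $\|\nabla\Phi(t)\|\le2$. The right side is multilinear in $t$, so taking $\alpha=\theta q$, averaging and using (16) gives
$$\mathbb E\|\nabla\Phi(t)\|^2\le\frac{\varepsilon^2}{1-4\beta^2}+o(1).$$

Substitute $y_i=a_i+(y_i-\bar y_i)+P_V\bar y_i$ into (18).

- By Cauchy-Schwarz, the first term contributes at most $\varepsilon\sqrt{J_i/(1-4\beta^2)}+o(1)$.
- By (13), the second contributes at most $2\tau_L$.
- The third contributes $\sum_k\mathbb E[\langle\bar y_i,v_k\rangle\,\partial\Phi(t)/\partial\gamma_k]$. The first factor does not involve $\gamma_k$. Since $|\Phi|\le1$, the average of the second factor over $\gamma_k$ has magnitude at most $n^{-1/8}$. The contribution is at most $rLn^{-1/8}=o(1)$.

Combining these bounds with (14) and (17), and letting $n\to\infty$, we obtain
$$(1-N\beta)\big(q-\varepsilon/\beta^2\big)\le\varepsilon\sqrt{\frac{2\Lambda R}{N(1-4\beta^2)}}+2\tau_L .$$
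Since $\tau_L\to0$ as $L\to\infty$, this proves (10). ∎
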